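\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{\bf One move per player suffices to reach approximate\\ pure Nash equilibria in polynomial congestion games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unweighted congestion games whose latency functions are polynomials of constant degree with non-negative coefficients, polynomially many improvement moves are known to lead to an $O(1)$-approximate pure Nash equilibrium. We show that one move per player is enough, from every initial state. For linear latency functions, such a sequence reaches a $2$-approximate equilibrium, and the factor $2$ is optimal. For maximum degree $d$, the optimal factor is $d^{(1+o(1))d}$. For constant $d$, we also compute a sequence with at most one move per player in polynomial time, provided that minimum-weight strategies can be found efficiently. The guarantee is then a much larger constant, of the form $d^{O(d)}$. Our moves improve the cost of the moving player but need not be best responses. This is unavoidable: for every constant $\rho$, there are $n$-player linear games and initial states from which every best-response sequence to a $\rho$-approximate equilibrium has length $\Omega(n\log\log n)$.
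\end{abstract}

\section{Introduction}

A pure Nash equilibrium is a credible prediction only if the players can get there. In congestion games they always can, by improving their strategies one at a time, but every such route may be exponentially long. Caragiannis, Fanelli, Gravin, and Skopalik \cite{CFGS11} showed that, for polynomial latency functions, relaxing the equilibrium condition by a constant factor makes routes of polynomial length available. They single out the existence of these short sequences as a finding of independent interest.

We ask how short the sequences can be. All $n$ players may start on poor strategies, so $n$ moves can be necessary. One would expect to need many more, since each move can spoil the choices of the players who moved before. Our main result is that, if the moves are chosen with foresight, nobody has to move twice. For linear latency functions, this loses nothing in the approximation guarantee compared to \cite{CFGS11}.

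\medskip\noindent{\bf Problem statement and related work.}
In a congestion game \cite{R73}, each player selects a set of resources and pays the sum of their latencies, which grow with the number of users. A state is a $\rho$-approximate equilibrium if no player can reduce her cost by a factor larger than $\rho$. We call a sequence of improvement moves \emph{single-pass} if each player moves at most once in it. We look for the smallest $\rho$ such that, from every state, some single-pass sequence ends at a $\rho$-approximate equilibrium.

Computing an exact equilibrium is {\sf PLS}-complete \cite{FPT04}, even for linear latency functions \cite{ARV08}, and these reductions produce states that are exponentially many moves away from every equilibrium. For unrestricted latency functions, approximation does not help \cite{SV08}. Chien and Sinclair \cite{CS11} prove polynomial convergence to $(1+\epsilon)$-approximate equilibria in symmetric games with bounded jumps.

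For non-symmetric games, the algorithm of \cite{CFGS11} achieves the factor $2+\epsilon$ for linear latency functions and $d^{O(d)}$ for maximum degree $d$. It starts from a specific state and makes $O(n^{5\psi+3d+3})$ best-response moves, where $\psi>0$ controls the accuracy. This bound exceeds $n^6$ in the linear case. The method has been extended to other latency functions \cite{FGS14} and to weighted games \cite{CFGS15,GNS22}. In particular, Giannakopoulos et al.\ \cite{GNS22} reach a $d^{d+o(d)}$-approximate equilibrium from any state by polynomially many best responses. Vijayalakshmi and Skopalik \cite{VS20} compute $(1.61+\epsilon)$-approximate equilibria of linear games. They use modified latency functions, so their steps need not be improvement moves. We know of no linear or near-linear bound on the number of moves for any constant factor.

Exact equilibria are known to be within $n$ moves in special cases, such as identical machines \cite{EKM07} and symmetric networks with linearly independent paths \cite{F10}. For arbitrary strategy sets, rounds with one move per player have been studied with respect to the social cost, under a worst-case order of best responses \cite{CMS06,BFFM11}. In that setting, Fanelli et al.\ \cite{FFM12} show that $\Theta(\log\log n)$ rounds are necessary and sufficient to approximate the optimal social cost of a linear game within a constant. A low social cost, however, gives no guarantee to an individual player.

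\medskip\noindent{\bf Our contribution.}
Throughout, players are unweighted and polynomials have non-negative coefficients. We prove that, from every state of a linear congestion game, a single-pass sequence reaches a $2$-approximate equilibrium (Theorem \ref{thm:linear}). The order of the moves needs no coordination. Each player who is to move is told one strategy, and she may adopt it at any time at which it lowers her cost. For maximum degree $d$, we obtain the factor $d^{d+o(d)}$ (Theorem \ref{thm:poly}). The factor $2$ is optimal, and so is the exponent $d$ up to lower-order terms (Theorem \ref{thm:tight}).

For constant $d$, we also give a polynomial-time algorithm that finds a single-pass sequence to an $O(1)$-approximate equilibrium (Theorem \ref{thm:alg}). It applies whenever minimum-weight strategies can be computed efficiently, as in network games. It can even ensure that each move reduces the cost of the moving player by any prescribed constant factor. Its guarantee has the form $d^{O(d)}$, but the constants are very large, even for $d=1$.

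The restriction to best responses changes the picture. For every constant $\rho$, we construct linear games that require $\Omega(n\log\log n)$ best-response moves, however these are ordered (Theorem \ref{thm:br}).

Our proofs choose the destination first. We minimize a potential in which leaving the initial strategy carries a surcharge, in the spirit of Ekeland's variational principle \cite{E74}. The surcharge is small enough that the minimizer is an approximate equilibrium. It is also large enough that, if some players got stuck on their way, cancelling their moves would give a destination that is at least as good. For linear latency functions, a fixed toll per resource does this. For higher degrees and for the algorithm, we construct a convex potential that counts moving and non-moving players separately. The algorithm borrows the blocks of players and the two thresholds of \cite{CFGS11}. Its analysis is different, because our potential is not that of a congestion game.

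\medskip\noindent{\bf Roadmap.}
Section \ref{sec:prelim} fixes the notation and Section \ref{sec:exist} proves the existence results. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:open} states the lower bounds and some open problems. The proofs of the lower bounds and of two technical lemmas are in the appendix.

\section{Definitions and preliminaries}\label{sec:prelim}

A \emph{congestion game} has a set $N$ of $n$ players and a finite set $E$ of resources. Player $u$ has a set of strategies $\Sigma_u\subseteq 2^E$, and resource $e$ has a non-negative, non-decreasing latency function $f_e$. In a \emph{state} $T=(t_u)_{u\in N}$, we write $n_e(T)$ for the number of players using $e$. The cost of $u$ is $c_u(T)=\sum_{e\in t_u}f_e(n_e(T))$. A latency function is \emph{polynomial of maximum degree $d$} if $f_e(x)=\sum_{k=0}^d a_{e,k}x^k$ with all $a_{e,k}\ge0$, and \emph{linear} if $d=1$.

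Let $(T_{-u},s)$ be the state obtained when $u$ deviates to $s$. For $q\ge1$, the deviation is a \emph{$q$-move} if $c_u(T_{-u},s)<c_u(T)/q$. An \emph{improvement move} is a $1$-move. It is a \emph{best-response move} if, in addition, $s$ minimizes $c_u(T_{-u},s)$. A \emph{$\rho$-approximate equilibrium} is a state in which nobody has a $\rho$-move. Rosenthal's potential \cite{R73}
\[
\Phi(T)=\sum_{e\in E}\sum_{j=1}^{n_e(T)}f_e(j)
\]
satisfies $\Phi(T_{-u},s)-\Phi(T)=c_u(T_{-u},s)-c_u(T)$.

From now on, $S=(s_u)_{u\in N}$ is the given initial state. A \emph{plan} $Z=(T,M)$ consists of a state $T$ and a set $M\subseteq N$ of \emph{movers}, such that $t_u=s_u$ for every $u\notin M$. For $F\subseteq M$, let $T^F$ be obtained from $T$ by returning the players of $F$ to their initial strategies, and let $Z^F=(T^F,M\setminus F)$. A non-empty set $F\subseteq M$ is \emph{$q$-stuck} if $c_u(T^F)\le q\cdot c_u(T^F_{-u},t_u)$ for every $u\in F$. In that case,
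\begin{equation}\label{eq:stuck}
c_u(T^F)\le q\sum_{e\in t_u}f_e\big(n_e(T^F)+1\big)\qquad\text{for every }u\in F.
\end{equation}

To \emph{execute} a plan, we start at $S$ with all movers waiting. As long as possible, we pick any waiting player $u$ for whom the deviation to $t_u$ is a $q$-move and let her make it.

\begin{claim}\label{claim:execute}
If a plan $(T,M)$ has no $q$-stuck set, then each of its executions is a single-pass sequence of $q$-moves from $S$ to $T$.
\end{claim}
\begin{proof}
When $F$ is the set of waiting players, the current state is $T^F$. If the execution stops with $F\ne\emptyset$, then $F$ is $q$-stuck.
\end{proof}

\section{Existence of single-pass sequences}\label{sec:exist}

\subsection{Linear latency functions}

The only property of linear functions that we need is that their increments are at most $f_e(1)$.

\begin{theorem}\label{thm:linear}
Let $\alpha\ge0$ and assume that $f_e(x+1)-f_e(x)\le\alpha f_e(1)$ for every resource $e$ and integer $x\ge1$. From every state, some single-pass sequence leads to a $(1+\alpha)$-approximate equilibrium. In particular, for linear latency functions it leads to a $2$-approximate equilibrium.
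\end{theorem}

\begin{proof}
We charge each mover a toll of $\alpha f_e(1)$ for every resource $e$ of her new strategy, and define
\[
\Phi^+(T,M)=\Phi(T)+\alpha\sum_{u\in M}\sum_{e\in t_u}f_e(1).
\]
Let $Z=(T,M)$ be any plan. The toll for a strategy is at most $\alpha$ times its cost. Hence, for every player $u$ and strategy $s\in\Sigma_u$,
\begin{equation}\label{eq:deviate}
\Phi^+\big((T_{-u},s),M\cup\{u\}\big)-\Phi^+(Z)\le(1+\alpha)\,c_u(T_{-u},s)-c_u(T).
\end{equation}
We claim also that
\begin{equation}\label{eq:cancel}
\Phi^+(Z^F)\le\Phi^+(Z)\qquad\text{whenever $F$ is $1$-stuck.}
\end{equation}
Let $x_e=n_e(T^F)$ and $\varphi_e=f_e(\max\{x_e,1\})$. Let $k_e$ and $y_e$ be the numbers of players $u\in F$ with $e\in s_u$ and with $e\in t_u$, respectively. Then $n_e(T)=x_e-k_e+y_e$. We have $f_e(j)\le\varphi_e$ for $1\le j\le x_e$ and $f_e(j)\ge\varphi_e$ for $j>x_e$. So, whatever the sign of $k_e-y_e$,
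\[
\sum_{j=1}^{x_e}f_e(j)-\sum_{j=1}^{n_e(T)}f_e(j)\le(k_e-y_e)\varphi_e .
\]
Moreover, $\varphi_e=f_e(x_e)$ whenever $k_e>0$, and $\varphi_e+\alpha f_e(1)\ge f_e(x_e+1)$ always. Therefore
\begin{align*}
\Phi^+(Z^F)-\Phi^+(Z)&\le\sum_{e\in E}\Big(k_e\varphi_e-y_e\big(\varphi_e+\alpha f_e(1)\big)\Big)\\
&\le\sum_{u\in F}\Big(c_u(T^F)-\sum_{e\in t_u}f_e(x_e+1)\Big).
\end{align*}
The last sum is non-positive by \eqref{eq:stuck}, which proves \eqref{eq:cancel}.

Among the plans minimizing $\Phi^+$, take one with the fewest movers. Its state is a $(1+\alpha)$-approximate equilibrium by \eqref{eq:deviate}, and it has no $1$-stuck set by \eqref{eq:cancel}. Claim \ref{claim:execute} completes the proof.
\end{proof}

The proof is already algorithmic when the players have comparable costs. Consider a linear game, let $o_u=\min_{s\in\Sigma_u}\sum_{e\in s}f_e(1)$, and suppose that $0<o_{\min}\le o_u\le o_{\max}$ for all $u$. Start with the plan in which each player is a mover and uses a strategy attaining $o_u$, so that $\Phi^+\le n(n+1)o_{\max}$. If the state of the plan admits a $(2+\epsilon)$-move, update the plan as in \eqref{eq:deviate}. This lowers $\Phi^+$ by at least $\epsilon\,o_{\min}$. Otherwise, simulate an execution, and pass to $Z^F$ if it stops at a stuck set $F$. This does not increase $\Phi^+$ and can happen at most $n$ times in a row. We thus obtain the factor $2+\epsilon$ after a number of updates polynomial in $n$, $1/\epsilon$, and $o_{\max}/o_{\min}$.

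\subsection{Polynomial latency functions}\label{sec:poly}

For higher degrees the increments are unbounded, and the surcharge has to depend on the load.

\begin{theorem}\label{thm:poly}
Let $d,q\ge1$. From every state of a congestion game with polynomial latency functions of maximum degree $d$, some single-pass sequence of $q$-moves leads to a $\rho$-approximate equilibrium, where
\[
\rho=3\cdot6^d\big(2(d+2)(16q+1)^2\big)^{d+1}.
\]
For constant $q$, this is $d^{d+o(d)}$.
\end{theorem}

We first simplify the game. By splitting resources and discarding those of zero latency, we may assume that $f_e(x)=a_ex^{k_e}$ with $a_e>0$ and $0\le k_e\le d$. A player who now has an empty strategy moves to it at the very beginning, unless her cost is already zero. This is a $q$-move, and she can be ignored afterwards. So we assume that all strategies are non-empty.

The construction has an integer parameter $K\ge1$. Here $K=1$ will do, while the algorithm needs a larger constant. Set
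\begin{gather*}
\beta=16q,\qquad \gamma=(d+2)(\beta+1)^2(K+1),\qquad \Lambda=5d+4,\\
\kappa=(2K+1)^{-d},\qquad \Gamma=3\gamma^{d+1}(K+1)^d .
\end{gather*}
Let $h(X,Y)=X+Y-\frac{XY}{X+Y}$, a smooth substitute for $\max\{X,Y\}$. For $0\le k\le d$ and $x,y>0$, define
\[
P_k(x,y)=\frac{1}{k+1}\Big(h\big((x+\beta y)^{k+1},(\gamma y)^{k+1}\big)+\kappa(x+y)^{k+1}\Big).
\]
Up to a shift by $K$, the variable $x$ will count the non-movers on a resource and $y$ the movers. The first argument of $h$ makes a mover $\beta$ times as expensive as a non-mover. On its own, it would also overcharge non-movers on resources with many movers. The second argument takes over on such resources and prevents this.

\begin{lemma}\label{lem:P}
The function $P_k$ is convex and has the following properties. In (a) and (b), derivatives are taken at $(K+i,K+j)$ for integers $i,j\ge0$, and we write $\nu=i+j$ and $\bar\nu=\max\{\nu,1\}$.
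\begin{itemize}
\item[(a)] $\kappa(\nu+1)^k\le\partial_xP_k\le\partial_yP_k\le\Gamma\bar\nu^{\,k}$.
\item[(b)] $\partial_xP_k\le4\bar\nu^{\,k}$ and $\partial_yP_k\ge8q(\nu+1)^k$.
\item[(c)] For $g\in\{\partial_xP_k,\partial_yP_k\}$ and all $x,y>0$, we have $x|\partial_xg|+y|\partial_yg|\le\Lambda g$.
\end{itemize}
\end{lemma}

We give each resource $e$ two \emph{slots}, $(e,0)$ and $(e,1)$. The \emph{options} of player $u$ are the following sets of slots: the staying option $s_u\times\{0\}$, and a moving option $s\times\{1\}$ for each $s\in\Sigma_u$. A plan is then the same as a choice of one option $\sigma_u$ for each player. In proofs we also let players be absent, in which case $\sigma_u=\emptyset$.

For a plan $Z$ and a slot $p$, let $w_p(Z)$ be $K$ plus the number of players whose option contains $p$. Our potential is
\[
\Psi(w)=\sum_{e\in E}a_eP_{k_e}(w_{e,0},w_{e,1}),
\]
and the \emph{price} of slot $p$ is $\lambda_p=\partial\Psi/\partial w_p>0$. We write $\Psi(Z)$ and $\lambda_p(Z)$ for the values at $w(Z)$. The price of an option $\sigma$ is $\pi(\sigma,Z)=\sum_{p\in\sigma}\lambda_p(Z)$. We denote by $\pi_u(Z)$ the price of the option that $u$ holds in $Z$, and by $\pi^*_u(Z)$ the lowest price among her options.

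Let $Z$ and $Z'$ be plans with options $\sigma_u$ and $\sigma'_u$. Since $\Psi$ is convex,
\begin{equation}\label{eq:convex}
\Psi(Z)-\Psi(Z')\le\sum_{u\in N}\big(\pi(\sigma_u,Z)-\pi(\sigma'_u,Z)\big).
\end{equation}
Also, Lemma \ref{lem:P}(c) and the symmetry of second derivatives give, for every slot $p$ and positive vector $w$,
\begin{equation}\label{eq:elastic}
\sum_{p'}w_{p'}\left|\frac{\partial\lambda_p}{\partial w_{p'}}\right|=\sum_{p'}w_{p'}\left|\frac{\partial\lambda_{p'}}{\partial w_p}\right|\le\Lambda\lambda_p .
\end{equation}
The next lemma is a quantitative counterpart of \eqref{eq:cancel}.

\begin{lemma}\label{lem:stuck}
If $F$ is $q$-stuck in the plan $Z$, then
\[
\Psi(Z)-\Psi(Z^F)\ge\frac{1}{2(\Lambda+1)}\sum_{u\in F}\pi_u(Z)>0 .
\]
\end{lemma}

\begin{proof}
Let $\sigma_u$ be the option of $u$ in $Z$, and let $A=\sum_{u\in F}\pi_u(Z^F)$. By Lemma \ref{lem:P}(b) and \eqref{eq:stuck}, each $u\in F$ satisfies
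\[
\pi_u(Z^F)\le4c_u(T^F)\le4q\sum_{e\in t_u}f_e\big(n_e(T^F)+1\big)\le\tfrac12\pi(\sigma_u,Z^F).
\]
So \eqref{eq:convex}, applied to the pair $(Z^F,Z)$, gives $\Psi(Z)-\Psi(Z^F)\ge A$. Let $U$ be obtained from $Z$ by making the players of $F$ absent. Applied to $(Z^F,U)$, inequality \eqref{eq:convex} gives $\Psi(Z^F)-\Psi(U)\le A$. Hence
\begin{equation}\label{eq:half}
\Psi(Z)-\Psi(U)\le2\big(\Psi(Z)-\Psi(Z^F)\big).
\end{equation}
Now let $v=w(Z)-w(U)\ge0$ and $w(\theta)=w(U)+\theta v$ for $\theta\in(0,1]$. Since $v\le w(\theta)/\theta$ in each coordinate, \eqref{eq:elastic} shows that $\frac{\mathrm d}{\mathrm d\theta}\ln\lambda_p(w(\theta))\le\Lambda/\theta$. Thus $\lambda_p(w(\theta))\ge\theta^\Lambda\lambda_p(Z)$, and
\[
\Psi(Z)-\Psi(U)=\int_0^1\sum_pv_p\lambda_p(w(\theta))\,\mathrm d\theta\ge\frac1{\Lambda+1}\sum_{u\in F}\pi_u(Z).
\]
Together with \eqref{eq:half}, this proves the lemma.
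\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Set $K=1$, so that $\Gamma/\kappa=\rho$. Let $Z=(T,M)$ minimize $\Psi$ over all plans with no absent players. By Lemma \ref{lem:stuck} it has no $q$-stuck set, so Claim \ref{claim:execute} applies. Fix a player $u$ and a strategy $s\in\Sigma_u$. Obtain $U$ from $Z$ by making $u$ absent, and $Z'$ by giving her the option $s\times\{1\}$. By Lemma \ref{lem:P}(a), inequality \eqref{eq:convex}, and the choice of $Z$,
\[
\kappa\,c_u(T)\le\pi(\sigma_u,U)\le\Psi(Z)-\Psi(U)\le\Psi(Z')-\Psi(U)\le\pi_u(Z')\le\Gamma\,c_u(T_{-u},s).
\]
So $T$ is a $\rho$-approximate equilibrium.
\end{proof}

\section{The algorithm}\label{sec:alg}

The algorithm receives a game with polynomial latency functions of maximum degree $d$, simplified as in Section \ref{sec:poly}, together with a state $S$ and a number $q\ge1$. It looks for a plan in which every player holds an almost cheapest option. The slack in Lemma \ref{lem:stuck} will make this sufficient. The parameters are
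\[
\mu=\frac1{7(\Lambda+1)},\qquad\eta=\frac{\mu}{9\Lambda+6},\qquad K=\frac{2\Lambda}{\eta},\qquad\Delta=\frac{\Gamma n^d}{\kappa},\qquad G=\frac{4n|E|\Delta^4}{\eta\mu}.
\]
Here $K$ is an integer of order $d^3$, and $\gamma$, $\kappa$, $\Gamma$, and $\Psi$ are defined using this $K$.

We say that $u$ has a \emph{$\delta$-switch} in $Z$ if $\pi_u^*(Z)<(1-\delta)\pi_u(Z)$. She performs it by taking an option of price $\pi^*_u(Z)$, and the \emph{weight} of the switch is $\pi_u(Z)$. Switches only edit the plan. They are not moves of the game, and a player may switch many times.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{enumerate}
\item For each player $u$, let $\ell_u=\pi^*_u(S,\emptyset)$. Let $\ell_{\max}=\max_u\ell_u$ and $b_i=\ell_{\max}G^{1-i}$.
\item Define the blocks $B_i=\{u:b_{i+1}<\ell_u\le b_i\}$ for $i\ge1$, and let $B_0=\emptyset$.
\item Give each player an option that is cheapest at the prices of the plan $(S,\emptyset)$.
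\item For each $i\ge0$ with $B_i\cup B_{i+1}\neq\emptyset$, in increasing order, run \emph{phase $i$}: while a player of $B_i$ has a $\mu$-switch or a player of $B_{i+1}$ has a $3\eta$-switch, perform such a switch.
\item Output an execution of the final plan.
\end{enumerate}
\end{minipage}}

\smallskip
Algorithm 1: Computing a single-pass sequence.
\end{center}

Finding a cheapest option amounts to finding a strategy of minimum total weight for given non-negative resource weights, and comparing it with the staying option. In a network game, this is a shortest-path computation.

\section{Analysis of the algorithm}\label{sec:analysis}

\begin{theorem}\label{thm:alg}
Let the degree $d\ge1$ and the rational number $q\ge1$ be constants. Given a congestion game with polynomial latency functions of maximum degree $d$ and rational coefficients, and any state $S$, the algorithm outputs a single-pass sequence of $q$-moves from $S$ to a $\rho$-approximate equilibrium, where $\rho=2\Gamma/\kappa=(2dq)^{O(d)}$. It runs in polynomial time, with polynomially many calls to a routine that finds minimum-weight strategies.
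\end{theorem}

The proof consists of four lemmas. Lemma \ref{lem:switch} describes the effect of one switch. The main step is Lemma \ref{lem:weight}, which bounds the total weight of the switches in a phase. From it we deduce that phases are short (Lemma \ref{lem:time}) and that they hardly disturb the earlier blocks (Lemma \ref{lem:final}).

By Lemma \ref{lem:P}(a), in every plan both slots of $e$ have prices between $\kappa a_e$ and $\Gamma n^da_e$. So any two prices belonging to the same resource, in any two plans, are within a factor $\Delta$. In particular, an option costs at most $\Delta\ell_u$ at the time $u$ selects it. It follows that, throughout the phases,
\begin{equation}\label{eq:range}
\ell_u/\Delta\le\pi_u^*(Z)\le\pi_u(Z)\le\Delta^2\ell_u .
\end{equation}

\begin{lemma}\label{lem:switch}
Suppose that a $\delta$-switch of weight $\pi$ by player $u$ turns $Z$ into $Z'$. Then:
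\begin{itemize}
\item[(a)] $\Psi(Z)-\Psi(Z')\ge(\delta-2\eta)\pi$.
\item[(b)] $\sum_{v\ne u}\sum_{p\in\sigma_v}|\lambda_p(Z')-\lambda_p(Z)|\le3\Lambda\pi$, where $\sigma_v$ is the option held by $v$.
\item[(c)] The price of any option changes by at most $\pi$.
\end{itemize}
\end{lemma}

The following bound depends on $b_{i+1}$ only, although the players of $B_i$ may hold options with prices as high as $b_i$ or more.

\begin{lemma}\label{lem:weight}
The total weight of the switches in phase $i$ is at most $2Q_i/\eta$, where $Q_i=n|E|\Delta^3b_{i+1}$.
\end{lemma}

\begin{proof}
Let $Z$ and $Z'$ be the plans at the start and at the end of the phase. Let $R$ be the set of players of $B_i$ who switch during the phase. Denote by $W$ the total weight of their switches, and by $W'$ that of the switches by players of $B_{i+1}$. By Lemma \ref{lem:switch}(a),
\begin{equation}\label{eq:lower}
\Psi(Z)-\Psi(Z')\ge(\mu-2\eta)W+\eta W'.
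\end{equation}
If $B_i\ne\emptyset$, then phase $i-1$ ended at $Z$. So no player of $R$ has a $3\eta$-switch in $Z$. By \eqref{eq:range}, the options held in $Z$ by the players of $B_{i+1}$ have total price at most $Q_i$. Thus \eqref{eq:convex} gives
\begin{equation}\label{eq:upper}
\Psi(Z)-\Psi(Z')\le3\eta\sum_{u\in R}\pi_u(Z)+Q_i .
\end{equation}

We now bound the sum in \eqref{eq:upper}. Call a resource \emph{light} if a player of $B_{i+1}$ holds one of its slots at some time during the phase, and \emph{heavy} otherwise. By \eqref{eq:range}, both slots of a light resource have price at most $\Delta^3b_{i+1}$ in $Z$. So the light resources contribute at most $Q_i$ to the sum.

The prices of heavy resources change only through switches of players in $R$. A player $u\in R$ keeps her option from $Z$ until her first switch. Hence the heavy part of $\pi_u(Z)$ is at most the weight of this switch plus the total absolute change in the prices of her heavy slots before it. Summed over $R$, the weights of the first switches are at most $W$, and the changes are at most $3\Lambda W$ by Lemma \ref{lem:switch}(b). Therefore
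\[
\sum_{u\in R}\pi_u(Z)\le(1+3\Lambda)W+Q_i .
\]
Combining this with \eqref{eq:lower} and \eqref{eq:upper}, and using $3\eta\le1$, we get
\[
\big(\mu-(9\Lambda+5)\eta\big)W+\eta W'\le2Q_i .
\]
The coefficient of $W$ equals $\eta$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:time}
The algorithm performs at most $4n^2|E|\Delta^4G/\eta$ switches.
\end{lemma}

\begin{proof}
There are at most $2n$ phases. By \eqref{eq:range}, each switch of phase $i$ has weight at least $b_{i+2}/\Delta$. By Lemma \ref{lem:weight}, the phase has at most $2n|E|\Delta^4G/\eta$ switches.
\end{proof}

\begin{lemma}\label{lem:final}
The final plan $Z$ satisfies $\pi_u^*(Z)\ge(1-3\mu)\pi_u(Z)$ for every player $u$.
\end{lemma}

\begin{proof}
Let $u\in B_i$. She has no $\mu$-switch at the end of phase $i$, and she does not switch afterwards. By Lemmas \ref{lem:switch}(c) and \ref{lem:weight}, the later phases change the price of each of her options by at most
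\[
\sum_{j>i}\frac{2Q_j}{\eta}\le\frac{4n|E|\Delta^3b_{i+2}}{\eta}=\frac{\mu\,b_{i+1}}{\Delta}\le\frac{\mu\,\ell_u}{\Delta}.
\]
By \eqref{eq:range}, each of these prices is therefore multiplied by a factor in $[1-\mu,1+\mu]$. Hence $\pi^*_u(Z)/\pi_u(Z)\ge(1-\mu)^2/(1+\mu)\ge1-3\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The bound of Lemma \ref{lem:time} is polynomial in $n$ and $|E|$. Each slot price is $a_e$ times a fixed rational function of two integers that are at most $n+K$. So all computations can be carried out exactly in polynomial time.

Let $Z=(T,M)$ be the final plan. For any non-empty $F\subseteq M$, inequality \eqref{eq:convex} and Lemma \ref{lem:final} give
\[
\Psi(Z)-\Psi(Z^F)\le3\mu\sum_{u\in F}\pi_u(Z)<\frac1{2(\Lambda+1)}\sum_{u\in F}\pi_u(Z).
\]
By Lemma \ref{lem:stuck}, $F$ is not $q$-stuck. By Claim \ref{claim:execute}, the output is a single-pass sequence of $q$-moves ending at $T$. Finally, Lemmas \ref{lem:P}(a) and \ref{lem:final} show that, for every player $u$ and strategy $s\in\Sigma_u$,
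\[
\kappa\,c_u(T)\le\pi_u(Z)\le2\pi(s\times\{1\},Z)\le2\Gamma\,c_u(T_{-u},s).
\]
The last step uses $\max\{n_e(T),1\}\le n_e(T_{-u},s)$ for $e\in s$. Since $K$ and $\gamma$ are polynomial in $d$ and $q$, we have $2\Gamma/\kappa=(2dq)^{O(d)}$.
\end{proof}

\section{Discussion and open problems}\label{sec:open}

Could a single pass achieve a better guarantee? The next theorem shows that the factor $2$ for linear latency functions is exact, and that Theorem \ref{thm:poly} has the right exponent.

\begin{theorem}\label{thm:tight}
Let $d$ and $m$ be positive integers with $(m+1)^d>m^{d+1}$, and let $1\le\rho<(m+1)^d-m^{d+1}+m$. There is a congestion game with polynomial latency functions of maximum degree $d$, and a state from which no single-pass sequence reaches a $\rho$-approximate equilibrium. In particular, this holds for every $\rho<2$ when $d=1$, and for some $\rho=d^{d-o(d)}$ as $d$ grows.
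\end{theorem}

The sequences of \cite{CFGS11} consist of best responses. In ours, a player may pass over her currently best strategy for one that will remain good after the others have moved. This freedom is necessary.

\begin{theorem}\label{thm:br}
For every constant $\rho\ge1$ and infinitely many $n$, there is an $n$-player linear congestion game with a state from which every sequence of best-response moves to a $\rho$-approximate equilibrium has length $\Omega(n\log\log n)$.
\end{theorem}

The growth rate, and the use of doubly exponentially separated scales, are as in \cite{FFM12}. The lower bound there concerns the social cost under an adversarial order of the players, whereas Theorem \ref{thm:br} holds for every order.

The main question we leave is the best factor for which single-pass sequences can be \emph{computed} efficiently. We have not optimized the constant in Theorem \ref{thm:alg}, which is about $10^{27}$ for $d=q=1$. For linear games we compute the factor $2+\epsilon$ only when $o_{\max}/o_{\min}$ is polynomially bounded, and we do not know whether this assumption can be removed. A second question is the worst-case length of the shortest best-response sequence to an $O(1)$-approximate equilibrium. It lies between $\Omega(n\log\log n)$ and the polynomial bound of \cite{GNS22}. Finally, it would be interesting to know whether one move per player also suffices in weighted congestion games and in cut games.

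\appendix

\section{Proofs omitted from Sections \ref{sec:exist} and \ref{sec:analysis}}

\begin{proof}[Proof of Lemma \ref{lem:P}]
The function $h(X,Y)=Y+X^2/(X+Y)$ is convex for $X,Y>0$, since $(a,b)\mapsto a^2/b$ is convex for $b>0$. Its partial derivatives
\[
h_X=\frac{X(X+2Y)}{(X+Y)^2},\qquad h_Y=\frac{Y(Y+2X)}{(X+Y)^2}
\]
lie in $(0,1)$. Put $z=x+\beta y$, $X=z^{k+1}$, and $Y=(\gamma y)^{k+1}$. Both $X$ and $Y$ are convex in $(x,y)$, and $h$ is convex and increasing. Hence $P_k$ is convex. Its derivatives are
\begin{equation}\label{eq:derivatives}
\partial_xP_k=h_Xz^k+\kappa(x+y)^k,\qquad\partial_yP_k=\beta h_Xz^k+\gamma h_Y(\gamma y)^k+\kappa(x+y)^k .
\end{equation}
At the point $(x,y)=(K+i,K+j)$ we have
\begin{equation}\label{eq:sizes}
\nu+1\le x+y\le z\le(\beta+1)(K+1)\bar\nu,\qquad y\le(K+1)\bar\nu,\qquad\kappa(x+y)^k\le\bar\nu^{\,k}.
\end{equation}

(a) The first two inequalities are immediate from \eqref{eq:derivatives} and \eqref{eq:sizes}. For the third, note that each of the three terms of $\partial_yP_k$ is at most $\gamma^{d+1}(K+1)^d\bar\nu^{\,k}$.

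(b) For the upper bound, it suffices to show that $h_Xz^k\le3\bar\nu^{\,k}$. This is clear if $z\le(1+\frac1{k+1})i$, because $(1+\frac1{k+1})^k\le3$. Otherwise,
\[
\frac{z}{k+2}<z-i=K+\beta y\le(\beta+1)y .
\]
By the choice of $\gamma$, it follows that
\[
h_X\le\frac{2X}{Y}=2\left(\frac z{\gamma y}\right)^{k+1}\le2\big((\beta+1)(K+1)\big)^{-(k+1)},
\]
and \eqref{eq:sizes} gives $h_Xz^k\le2\bar\nu^{\,k}$.

For the lower bound, suppose first that $X\ge Y$. Then $h_X\ge1/2$, and the first term of $\partial_yP_k$ is at least $\beta z^k/2$. If $X<Y$, then $h_Y\ge1/2$ and $\gamma y>z$. Since $\gamma\ge\beta$, the second term is then at least $\beta z^k/2$. In both cases, $\partial_yP_k\ge8q(\nu+1)^k$.

(c) By \eqref{eq:derivatives}, we can write $g=g_1/g_2$ with $g_2=(X+Y)^2$. Here $g_1$ and $g_2$ are homogeneous polynomials in $x,y$ with non-negative coefficients, of degrees $3k+2$ and $2k+2$. By Euler's identity,
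\[
\frac{x|\partial_xg|+y|\partial_yg|}{g}\le\frac{x\partial_xg_1+y\partial_yg_1}{g_1}+\frac{x\partial_xg_2+y\partial_yg_2}{g_2}=5k+4\le\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
Let $\sigma$ and $\sigma'$ be the old and the new option of $u$, and let $\pi'=\pi(\sigma',Z)<(1-\delta)\pi$. Consider the segment $w(\theta)=(1-\theta)w(Z)+\theta w(Z')$ for $\theta\in[0,1]$. Only the coordinates in $\sigma\cup\sigma'$ change along it, each at rate at most $1$. Let $\omega_p$ be $K$ plus the number of players other than $u$ who hold $p$. Then $w_p(\theta)\ge\omega_p\ge K$.

By \eqref{eq:elastic}, we have $|\frac{\mathrm d}{\mathrm d\theta}\ln\lambda_p|\le\Lambda/K=\eta/2$. So every price stays between $1-\eta$ and $1+\eta$ times its value at $Z$. Integrating along the segment, we obtain
\[
\Psi(Z)-\Psi(Z')\ge(1-\eta)\pi-(1+\eta)\pi'\ge(\delta-2\eta)\pi ,
\]
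which is (a). Using \eqref{eq:elastic} again,
\[
\sum_{p'}\omega_{p'}\left|\frac{\mathrm d\lambda_{p'}}{\mathrm d\theta}\right|\le\sum_{p\in\sigma\cup\sigma'}\sum_{p'}w_{p'}(\theta)\left|\frac{\partial\lambda_{p'}}{\partial w_p}\right|\le\Lambda(1+\eta)(\pi+\pi')\le3\Lambda\pi .
\]
Hence $\sum_p\omega_p|\lambda_p(Z')-\lambda_p(Z)|\le3\Lambda\pi$. This implies (b). It also implies (c), since $\omega_p\ge K\ge3\Lambda$.
\end{proof}

\section{Proofs of Theorems \ref{thm:tight} and \ref{thm:br}}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
We build a chain reaction which, once complete, frees a very cheap strategy for the player who started it.

Let $J=(m+1)^d$. Choose $g>1$ close enough to $1$, and $\delta>0$ small enough, that $C=J-gm^{d+1}-\delta$ satisfies $C>0$ and $C+gm>\rho$. Then choose an integer $H$ such that $\delta g^H\ge J$ and $(mH+1)^d>\rho Jm^d$.

For $0\le i\le2H+1$ and $1\le j\le m$, there is a resource $r_{i,j}$ with latency $g^ix^d$. One further resource $z$ has latency $Jx^d/(mH+1)^d$. For $0\le i\le2H$, \emph{level} $i$ consists of the players $(i,1),\dots,(i,m)$. Player $(i,j)$ has the following strategies.
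\begin{itemize}
\item Her initial strategy consists of $r_{i+1,1},\dots,r_{i+1,m}$ and a private resource of constant latency $Cg^i$. If $i>H$, it also contains $z$.
\item Her second strategy is $\{r_{i,j}\}$.
\item If $i=0$, she has the third strategy $\{z\}$.
\end{itemize}

Initially $z$ has $mH$ users, so its latency is below $J\le\delta g^H$. A player of level $i$ therefore pays at most $g^i(gm^{d+1}+C+\delta)=Jg^i$. For $i\ge1$, her second strategy would cost exactly $Jg^i$. For $i=0$, the strategy $\{z\}$ would cost exactly $J$. So the first move of any non-empty sequence takes a player $u$ of level $0$ to her second strategy. There she pays $1$, whatever the others do.

Suppose that a single-pass sequence ends at a $\rho$-approximate equilibrium $T$. We show by induction on $i$ that no player of level $i$ is on her initial strategy in $T$. Such a player would pay at least $g^i(gm+C)>\rho g^i$. Her second strategy would cost $g^i$, either because $i=0$ or because all players of level $i-1$ have left their initial strategies. She would thus have a $\rho$-move.

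Hence the sequence is non-empty, and only players of level $0$ can use $z$ in $T$. The first mover $u$ still pays $1$, while $\{z\}$ would cost her at most $Jm^d/(mH+1)^d<1/\rho$. This is a contradiction.

For $d=m=1$, the bound on $\rho$ equals $2$. For large $d$, take $m=\lfloor d/(2\ln d)\rfloor$. Then $(1+1/m)^d\ge2^{d/m}\ge d\ge2m$. So $(m+1)^d\ge2m^{d+1}$, and the bound on $\rho$ is at least $\frac12\big(\frac{d}{2\ln d}\big)^d=d^{d-o(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:br}]
Let $k\ge1$ and $D=\max\{\lceil3\rho\rceil,4k+1\}$. For $0\le j\le k$, let $D_j=D^{3^{k-j}}$, so that $D_j=D_{j+1}^3$ for $j<k$. The game has $n=D_0$ players. For constant $\rho$, we have $k=\Omega(\log\log n)$.

For each $j$, there is a set $E_j$ of $D_j$ resources, each with latency $(D_j/n)\,x$. Split the players into $D_j$ groups of equal size, one for each resource of $E_j$, and let $e_j(u)$ be the resource of the group of $u$. Player $u$ has one strategy for each \emph{level} $j\in\{0,\dots,k\}$. It consists of all of $E_j$, a private resource of constant latency $D_j^2$, and the resources $e_i(u)$ for $0\le i\le j-2$. The first two parts together always cost between $D_j^2$ and $2D_j^2$. Initially, every player is at level $0$.

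We first show that, in a $\rho$-approximate equilibrium, every player is at level $k$. Otherwise, let $j<k$ be the lowest occupied level, and let $u$ be a player at that level. For $i<j$, only the group of $u$ can be using $e_i(u)$, so this resource costs her at most $1$. Deviating to level $j+1$ would therefore cost her at most $2D_{j+1}^2+k\le3D_{j+1}^2$. She currently pays at least $D_j^2=D_{j+1}^6>3\rho D_{j+1}^2$, so she has a $\rho$-move.

Next, suppose that at least $n/(2k)$ players are at some level $i$. We show that no level $j\ge i+2$ is a best response for any player $u$. Her strategies of levels $j$ and $i+1$ both contain $e_0(u),\dots,e_{i-1}(u)$. Beyond these resources, level $i+1$ costs at most $2D_{i+1}^2$. Level $j$ also contains $e_i(u)$, which is used by all players at level $i$. This resource alone would cost her at least $D_i/(2k)>2D_{i+1}^2$, since $D_{i+1}>4k$.

Now consider any sequence of best-response moves that ends at a $\rho$-approximate equilibrium, and fix $j<k$. Take the first state of the sequence in which fewer than $n/2$ players are at levels $0,\dots,j$. In each earlier state, one of these levels holds at least $n/(2k)$ players. So nobody has moved to a level above $j+1$ yet, and more than $n/2$ players have made a move to level $j+1$. Summing over $j=0,\dots,k-1$, the sequence has more than $kn/2=\Omega(n\log\log n)$ moves.
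\end{proof}

\end{document}
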